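# On the average size of the efficient set of a multicriteria linear fractional problem

Claude

*Autonomous unpublished manuscript*

## Introduction

We consider the maximization of $p\ge2$ linear fractional functions of $n$ variables under $m>n$ linear inequalities. For $p=2$ the efficient set $E$ consists of line segments, which can be traced by parametric methods [3, 17]. Martein [14] treated unbounded regions. She showed that $E$ is connected when one of the two criteria is linear, while for two ratios it may be disconnected.

This leaves two questions: how much work is needed to generate $E$, and how often is $E$ disconnected? In the worst case, two linear criteria already give exponentially many segments [16]. With more ratios $E$ need not be closed or polyhedral [4, 13], and it can have many components [8]; see also [7].

We study both questions in the sign-invariant model, which Adler [1] and Haimovich [6] used to explain the speed of parametric linear programming. The coefficients are arbitrary, provided that their maximal minors are nonzero. Only signs are random: the directions of the inequalities, the directions of the criteria, and the signs imposed on the denominators. Put $\nu=\min\{n,m-n\}$, fix $p$, and take averages over the problems with $E\neq\emptyset$. We prove the following.

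1. The average number of efficient faces has **exact order $\nu^{p-1}$**, however many distinct denominators there are. The average number of components of $E$ is $O(\nu^{p-2})$.
2. For rational data, the whole of $E$, connected or not, can be generated in average polynomial time. A maximizer of the sum of the ratios, if one exists, is found in average polynomial time too.
3. For two ratios, under one more genericity condition, the total numbers of segments and of components obey **exact formulas which do not depend on the coefficients**. On average $E$ has fewer than $\min\{n,m-n+3\}+\frac12$ segments and fewer than $3/2$ components. It is disconnected with probability less than $2/7$.

If only the inequalities are random, the upper bounds in 1 hold with $n$ in place of $\nu$, on average over the feasible problems. We do not know whether the bound on components is sharp for $p\geq3$.

For two linear objectives the order $\nu$ is due to [1, 6], and [6] also treats multiobjective linear programs. Konno, Kuno and Yajima [12] obtained polynomial averages for some nonconvex problems of low rank. Smoothed analysis [9] is a different model, whose bounds depend on the size of a perturbation. To our knowledge, results 1–3 have not previously been obtained for fractional criteria.

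We take from [1, 6] the idea of summing over all sign patterns, one flat at a time. For linear criteria the multipliers on a flat do not depend on the point. For ratios they do, and efficient points can lie inside faces of dimension $2p-2$. The main step is to show that the pairs (point, multiplier) still form a set of dimension at most $p-1$.

## 2. Some properties of the efficient sets.

Let $m>n\ge2$ and $p\ge 2$. Divide the criteria into nonempty groups $G_1,\dots,G_k$, and set $r=p+k$. Let $h_1,\dots,h_m$, $a_1,\dots,a_p$, $b_1,\dots,b_k$ be affine functions on $\mathbb R^n$, and put
$$f_i=a_i/b_g\qquad(i\in G_g).$$
Whenever $i$ and $g$ occur together, $g$ is the group of $i$.

We regard affine functions of $x$ as linear forms on $\mathbb R^{n+1}$, evaluated at $(x,1)$. The last coordinate is denoted by $t$. One denominator may be $t$, in which case the criteria of its group are linear. The distinct forms among $t,b_1,\dots,b_k$ are called *walls*. Throughout the paper we assume:

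**(H)** *Any $n+1$ forms in the list consisting of the $h_j$, the $a_i$ and the walls are linearly independent.*

A *pattern* is a triple $s=(\varepsilon,\delta,\sigma)\in\{\pm1\}^m\times\{\pm1\}^k\times\{\pm1\}^p$. It defines the problem
$$P_s:\quad\max\,(\sigma_1f_1(x),\dots,\sigma_pf_p(x)),\qquad x\in R_s=\{x\in D_\delta:\ \varepsilon_jh_j(x)\ge0\ \ \forall j\},$$
where $D_\delta=\{x:\delta_gb_g(x)>0\ \forall g\}$. Under the customary assumption that the denominators have these signs on the whole polyhedron, the condition $x\in D_\delta$ is redundant (see Remark 4.1).

A feasible point is *efficient* if no feasible point is at least as good in every criterion and better in one. Let $E_s$ be the efficient set, and let $I(x)=\{j:h_j(x)=0\}$. An *efficient face* is a set $I(x)$ with $x\in E_s$. It represents a face of the polyhedron whose relative interior meets $E_s$. We write $F(s)$ for the number of efficient faces, $K(s)$ for the number of components of $E_s$, and $M$ for the number of patterns with $E_s\ne\emptyset$.

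All averages are uniform over the patterns indicated. Our estimates compare sums over patterns, so they also apply to every distribution of the data which satisfies (H) almost surely and is invariant under the corresponding sign changes.

For $\gamma=(\mu,\beta)\in\mathbb R^p\times\mathbb R^k$ put
$$\ell^g_\gamma=\sum_{i\in G_g}\mu_ia_i+\beta_gb_g,\qquad \ell_\gamma=\sum_g\ell_\gamma^g .$$
The first lemma restates the usual multiplier rule.

**Lemma 2.1** A point $x\in R_s$ is efficient if and only if there are $\gamma$ and $u\in\mathbb R^m$ such that
$$\ell_\gamma+\sum_ju_jh_j=0,\qquad \varepsilon_ju_j\ge0,\quad u_jh_j(x)=0\quad\forall j,\tag{2.1}$$
$$\ell^g_\gamma(x)=0\quad\forall g,\tag{2.2}$$
$$\sigma_i\delta_g\mu_i>0\quad\forall i.\tag{2.3}$$

**Proof.** On $D_\delta$, the function $\sigma_i(f_i-f_i(x))$ has the sign of the affine function $\sigma_i\delta_g(a_i-f_i(x)b_g)$. Thus $x$ is efficient exactly when it is efficient for these affine criteria. For them the condition of lying in $D_\delta$ can be dropped, since a dominating point can be moved towards $x$.

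For affine criteria on a polyhedron, $x$ is efficient if and only if it maximizes a combination with weights $w_i>0$ [10]. Put $\mu_i=\sigma_i\delta_gw_i$ and $\beta_g=-\sum_{i\in G_g}\mu_if_i(x)$. These relations are (2.3) and (2.2), and linear programming duality gives (2.1). ∎

For a set $I$ of $n-d$ indices, $0\le d\le n$, define
$$L_I=\{z\in\mathbb R^{n+1}:h_j(z)=0\ \forall j\in I\},\qquad W_I=\{\gamma:\ell_\gamma=0\text{ on }L_I\}.$$
Then $\dim L_I=d+1$, and (H) gives $\dim W_I=\max\{0,r-1-d\}$. The section of $L_I$ by $t=1$ is a *$d$-flat*. The number of $d$-flats is
$$N_d=\binom m{n-d}.$$
For $\gamma\in W_I$, the identity $\ell_\gamma+\sum_{j\in I}u_jh_j=0$ determines multipliers $u_j(\gamma)$, which are linear in $\gamma$.

**Lemma 2.2** The following hold for real and for complex vectors.

i) A nonzero $z\in L_I$ annihilates at most $d$ forms of the list besides the $h_j$, $j\in I$.

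ii) If $0\ne\gamma\in W_I$, then $d\le r-2$, and at most $r-2-d$ of the numbers $\mu_i$, $\beta_g$, $u_j(\gamma)$ $(j\in I)$ vanish.

**Proof.** By (H), at most $n$ forms vanish at $z$. Also by (H), a nontrivial relation among the $r+n-d$ forms $a_i,b_g,h_j$ $(j\in I)$ has at least $n+2$ nonzero coefficients. ∎

We now embed $E_s$ in a connected set. The construction is a homogeneous version of the variational inequality approach of [19], and part iii) below adapts an argument of [20].

The cone $Q_\varepsilon=\{z:\varepsilon_jh_j(z)\ge0\ \forall j\}$ contains no line, because $m>n$. No wall is among its constraints. When $Q_\varepsilon\neq\{0\}$, let $\Delta_\varepsilon$ be its compact section by $\sum_j\varepsilon_jh_j=1$. Rescaling identifies $R_s$ with the part of $\Delta_\varepsilon$ where
$$\psi(z)=\min\{t(z),\delta_1b_1(z),\dots,\delta_kb_k(z)\}/\|z\|$$
is positive. For $\lambda\in\mathbb R^p$ put
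$$\omega_\lambda(z,z')=\sum_i\lambda_i\big(b_g(z)a_i(z')-a_i(z)b_g(z')\big),$$
$$S(\lambda)=\{z\in\Delta_\varepsilon:\ \omega_\lambda(z,z')\le0\ \ \forall z'\in\Delta_\varepsilon\}.$$
Define $\gamma(\lambda,z)$ by $\mu_i=\lambda_ib_g(z)$ and $\beta_g=-\sum_{i\in G_g}\lambda_ia_i(z)$. This vector satisfies (2.2) at $z$, and $\ell_{\gamma(\lambda,z)}=\omega_\lambda(z,\cdot)$. By Farkas' lemma, a point $z\in\Delta_\varepsilon$ belongs to $S(\lambda)$ if and only if $\gamma(\lambda,z)$ satisfies (2.1) at $z$ for some $u$.

**Theorem 2.1** Assume $Q_\varepsilon\ne\{0\}$.

i) $S(\lambda)$ is nonempty and convex, and its graph is closed. The union of the $S(\lambda)$ over a connected set of weights is connected.

ii) $E_s=T\cap\{\psi>0\}$, where $T=\bigcup\{S(\lambda):\sigma_i\lambda_i>0\ \forall i\}$.

iii) If $E_s$ is disconnected, then $\inf\psi=0$ on each of its components.

**Proof.** i) The form $\omega_\lambda$ is skew-symmetric. By the minimax theorem, the game it defines on $\Delta_\varepsilon$ has value zero, so $S(\lambda)\neq\emptyset$. Convexity and closedness are immediate. The projection of the graph onto the set of weights is a closed surjection with connected fibres, which gives the last assertion.

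ii) If $\psi(z)>0$, every solution of (2.2) equals $\gamma(\lambda,z)$ with $\lambda_i=\mu_i/b_g(z)$, and (2.3) becomes $\sigma_i\lambda_i>0$. Apply Lemma 2.1.

iii) The set $E_s$ is semialgebraic, so it has finitely many components. By ii), each of them is open in $T$. A component with $\inf\psi>0$ is also closed in $T$, and therefore equals $T$ by i). ∎

The next theorem counts, up to a factor depending on $p$, the problems which have efficient points. Let $L_*$ be the common kernel of all the $a_i$ and $b_g$, and set
$$B=\sum_{i=n-r+1}^{n}\binom{m-1}{i}.$$
Binomial coefficients with a negative lower index are zero. Pascal's rule gives
$$\max_{0\le d\le r-2}N_d\ \le\ B\ \le\ \sum_{d=0}^{r-2}N_d.\tag{2.4}$$

**Theorem 2.2** i) If $E_s\ne\emptyset$, then $Q_\varepsilon\cap L_*=\{0\}$.

ii) $B\le M\le2^{r+1}B$.

**Proof.** i) Suppose that $0\ne z\in Q_\varepsilon\cap L_*$. The forms vanishing at $z$, which include all the $a_i$ and $b_g$, are independent by (H). Hence $z$ can be moved within $L_*$ into the interior of $Q_\varepsilon$. The form $\ell_\gamma$ of Lemma 2.1 is nonpositive on $Q_\varepsilon$ and vanishes at this interior point, so it is zero. Independence gives $\gamma=0$, contrary to (2.3).

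ii) By Schläfli's formula [5], $m$ linear hyperplanes in general position divide $\mathbb R^q$ into $2\sum_{i<q}\binom{m-1}i$ chambers. Apply this to $\mathbb R^{n+1}$ and to $L_*$; in both spaces each nonzero closed sign cone has interior points. We find exactly $2B$ vectors $\varepsilon$ with $Q_\varepsilon\ne\{0\}$ and $Q_\varepsilon\cap L_*=\{0\}$. The upper bound now follows from i).

Fix such an $\varepsilon$. By separation, the set of $\gamma=(\lambda,\beta)$ with $\ell_\gamma<0$ on $\Delta_\varepsilon$ is nonempty and open. Choose $\gamma$ in it so that all $\lambda_i\neq0$ and:

a) the $2k$ forms $b_g$ and $A_g=\sum_{i\in G_g}\lambda_ia_i$ are independent on every $L_I$ of dimension at least $2k$;

b) $\omega_\lambda$ is nondegenerate on every space $L_I$ or $L_I\cap\ker v$, with $v$ a wall, whose dimension is an even number $2q\le2k-2$.

Each requirement is the nonvanishing of a polynomial in $\lambda$. These polynomials are not identically zero. Indeed, take $\lambda_i=1$ for one criterion in each of $k$ groups in case a), or of $q$ groups whose denominators differ from $v$ in case b). Set the other weights to zero and use (H). So the choice is possible.

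Let $z\in S(\lambda)$ and $I=I(z)$. By (2.1), the form
$$\omega_\lambda(z,\cdot)=\sum_g\big(b_g(z)A_g-A_g(z)b_g\big)$$
vanishes on $L_I$. If $\dim L_I\ge2k$, then a) gives $A_g(z)=b_g(z)=0$ for all $g$, contradicting $\ell_\gamma(z)<0$. Hence $\dim L_I<2k$. Now b) shows that $\dim L_I$ is odd, as in Kaplansky's parity argument for symmetric games [11], and then that no wall vanishes at $z$.

Replacing $(\varepsilon,z)$ by $(-\varepsilon,-z)$ if necessary, we have $t(z)>0$. By Theorem 2.1, $z$ is efficient for $\delta_g=\operatorname{sign}b_g(z)$ and $\sigma_i=\operatorname{sign}\lambda_i$. Each of the $B$ pairs $\pm\varepsilon$ thus contributes at least one pattern to $M$. ∎

## 3. On the average size of the efficient set.

From now on, $c$ and $C$ denote positive constants depending only on $p$. Recall that $r\le2p$ and $\nu=\min\{n,m-n\}$.

**Theorem 3.1** Assume (H).

i) For the averages over the patterns with $E_s\ne\emptyset$,
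$$c\,\nu^{p-1}\le\frac1M\sum_sF(s)\le C\,\nu^{p-1},\qquad \frac1M\sum_sK(s)\le C\,\nu^{p-2}.$$

ii) Fix $\sigma$ and $\delta$, with $D_\delta\ne\emptyset$. Over the vectors $\varepsilon$ with $R_s\ne\emptyset$, the average of $F(s)$ is at most $Cn^{p-1}$, and the average of $K(s)$ is at most $Cn^{p-2}$.

We need three lemmas. For $|I|=n-d$ with $d\le r-2$, put
$$Z_I=\{(z,\gamma)\in L_I\times W_I:\ \|z\|=\|\gamma\|=1,\ \ \ell^g_\gamma(z)=0\ \ \forall g\}.$$
This set does not depend on the pattern.

**Lemma 3.1** $\dim Z_I\le p-1$.

**Proof.** Let $\mathcal Z$ be the variety defined by the equations $\ell_\gamma^g(z)=0$ in the product of the complex projective spaces of $L_I$ and $W_I$. It suffices to prove that $\dim\mathcal Z\le p-1$.

Consider a group $g$ with $q$ criteria. Let $\alpha_0,\dots,\alpha_q$ be the entries of $\gamma$ belonging to this group, and let $v_0,\dots,v_q$ be the values at $z$ of the corresponding forms. In the polynomial
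$$\Big(\sum_{i=0}^q\alpha_iX^i\Big)\Big(\sum_{i=0}^qv_iX^{q-i}\Big),$$
the coefficient of $X^q$ is $\ell^g_\gamma(z)$. Require in addition that the coefficients of $1,X,\dots,X^{q-1}$ vanish. The product is then divisible by $X^{q+1}$. So either one factor is zero, or the orders of the two factors at $X=0$ add up to at least $q+1$. In both cases at least $q+1$ of the numbers $\alpha_i,v_i$ vanish.

Over all groups we have added $p$ bilinear equations, and they force at least $p+k=r$ zeros. Lemma 2.2 allows at most $d+(r-2-d)=r-2$. Thus these equations have no solution on $\mathcal Z$.

Bilinear equations are hyperplanes in the Segre embedding, and a projective variety of dimension at least $p$ meets every intersection of $p$ hyperplanes. Hence $\dim\mathcal Z\le p-1$. ∎

On $Z_I$ define
$$\varphi_j=h_j(z)\quad(j\notin I),\qquad\varphi_j=u_j(\gamma)\quad(j\in I).$$
By Lemma 2.2, at most $r-2$ of these functions vanish at any point. For $Y\subseteq Z_I$, write $Y(\varepsilon)=Y\cap\{\varepsilon_j\varphi_j\ge0\ \forall j\}$.

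**Lemma 3.2** For each $I$, let $Y_I\subseteq Z_I$ be a compact set of dimension at most $q\le p-1$, defined in $Z_I$ by conditions on the signs of at most $r+1$ affine functions. Let $\Sigma$ be the total number of components of the sets $Y_I(\varepsilon)$, over all $I$ and $\varepsilon$.

i) $\Sigma\le C\nu^qB$.

ii) If $\psi>0$ on all the $Y_I$, for a fixed $\delta$, then $\Sigma\le Cn^q\,\#\{\varepsilon:R_s\ne\emptyset\}$.

**Proof.** By Lemma A.1 of the Appendix, $\Sigma$ is at most $C$ times the number of pairs $(I,U)$ such that $|U|\le q$ and the $\varphi_j$, $j\in U$, have a common zero on $Y_I$.

For such a pair put $J=I\cup U$, $d=n-|J|$ and $e=|U|$. At the common zero we have $0\neq z\in L_J$ and $0\ne\gamma\in W_{J\setminus U}$. Therefore $d\ge0$ and $d+e\le r-2$. Given $J$ and $U\subseteq J$, there are at most $2^e$ choices of $I$. If $N'_d$ is the number of sets $J$ of size $n-d$ which occur, then
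$$\Sigma\le C\sum_{e\le q,\ d+e\le r-2}N'_d\binom{n-d}e.\tag{3.1}$$

i) We have $N'_d\le N_d$ and
$$N_d\binom{n-d}e=N_{d+e}\binom{m-n+d+e}e.$$
By (2.4), the left side is at most $Bn^e$ and the right side is at most $B(m-n+r)^e$. So each term of (3.1) is at most $CB\nu^q$.

ii) Every flat counted in (3.1) now meets $D_\delta$. For hyperplanes in general position, the number of flats meeting an open convex set $D$ equals the number of chambers meeting $D$. This follows by induction: adding a hyperplane increases both numbers by the corresponding number for the trace on that hyperplane. Hence $\sum_dN'_d\le\#\{\varepsilon:R_s\neq\emptyset\}$, and (3.1) gives the result. ∎

**Lemma 3.3** Let $|I|=n-r+2\geq 0$. Then $W_I$ is spanned by a vector $\gamma$ whose entries and multipliers are all nonzero. The space
$$V_I=\{z\in L_I:\ell^g_\gamma(z)=0\ \forall g\}$$
has dimension $p$. No wall, and no $h_j$ with $j\notin I$, vanishes identically on it.

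**Proof.** The first assertion follows from $\dim W_I=1$ and Lemma 2.2. The $k$ equations defining $V_I$ add up to zero on $L_I$, so $\dim V_I\ge(r-1)-(k-1)=p$. Lemma 3.1 gives the opposite inequality.

Fix a group $g$. The space $V_I$ contains the subspace of $L_I$ on which the numerators and denominators of all other groups vanish. This subspace is defined by $n+1-|G_g|\le n$ forms of the list. By (H), no further form of the list vanishes identically on it. Since $g$ is arbitrary, the last assertion follows. ∎

**Proof of Theorem 3.1.**

*Upper bounds for $F$.* Fix $\delta,\sigma$. For every $\varepsilon$ and every efficient face $I$, Lemma 2.1 provides a point of $Z_I(\varepsilon)$ with $\psi>0$. Choose $\eta>0$ below the values of $\psi$ at these finitely many points. Apply Lemma 3.2 with $Y_I=Z_I\cap\{\psi\ge\eta\}$ and $q=p-1$. Part ii) of that lemma gives the bound for fixed $\delta,\sigma$. Part i), summed over the $2^r$ pairs $(\delta,\sigma)$, gives $\sum_sF(s)\le C\nu^{p-1}B\le C\nu^{p-1}M$.

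*Upper bounds for $K$.* Fix $\delta,\sigma$ again. By Theorem 2.1 iii), if $\eta>0$ is small enough, every component of every disconnected $E_s$ contains a point with $\psi=\eta$. By Lemma 3.1, only finitely many level sets of $\psi$ on $Z_I$ have dimension $p-1$. Choose $\eta$ different from all these levels.

Select one point with $\psi=\eta$ in each such component, with a unit vector $\gamma$ as in Lemma 2.1. Let $\eta'>0$ be smaller than all the numbers $\sigma_i\delta_g\mu_i$ so obtained, and put
$$Y_I=Z_I\cap\{\psi=\eta,\ \ \sigma_i\delta_g\mu_i\ge\eta'\ \forall i\}.$$
By Lemma 2.1, the map $(z,\gamma)\mapsto z/t(z)$ sends $Y_I(\varepsilon)$ continuously into $E_s$. Hence distinct selected points belong to distinct components of the sets $Y_I(\varepsilon)$. Apply Lemma 3.2 with $q=p-2$, and add one for each pattern whose efficient set is nonempty and connected. This gives both bounds.

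*Lower bound for $F$.* Since $F(s)\ge1$ whenever $E_s\ne\emptyset$, we may assume $\nu\ge4r$.

Let $x$ be a $0$-flat, with index set $I$. The solutions $\gamma$ of (2.2) form a $p$-dimensional subspace of $W_I$. Consider on it the forms $\mu_i$ and $u_j$, omitting any $u_j$ which vanish identically. By Lemmas 2.2 and A.2, they define at least $cn^{p-1}$ chambers. By Lemma 2.1, each chamber gives a pattern for which $x$ is efficient, and different chambers give different patterns. So the vertices contribute at least $cn^{p-1}N_0$ to $\sum_sF(s)$.

Now let $|I|=n-r+2$. By Lemmas 2.2, 3.3 and A.2, the walls and the $h_j$, $j\notin I$, divide $V_I$ into at least $c(m-n)^{p-1}$ chambers. On half of them $t>0$. Each of these determines $\delta$ and the signs $\varepsilon_j$, $j\notin I$. Complete the pattern by $\varepsilon_j=\operatorname{sign}u_j(\gamma)$ for $j\in I$ and $\sigma_i=\delta_g\operatorname{sign}\mu_i$. Then $I$ is an efficient face, and again different chambers give different patterns. Therefore
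$$\sum_sF(s)\ge c\,\nu^{p-1}(N_0+N_{r-2}).$$

Finally, either the sequence $N_0,\dots,N_{r-2}$ is monotone, or $|n-m/2|\le r$. In the second case consecutive terms differ by a factor at most $2$, since $m\ge8r$. In both cases (2.4) and Theorem 2.2 give $M\le C(N_0+N_{r-2})$. ∎

## 4. A sequential method.

A search restricted to efficient faces may miss whole components of $E_s$. We search a larger family, whose average size is of the same order.

Call $I$ *admissible* for $\varepsilon$ if $n-r+2\le|I|\le n$ and $Z_I(\varepsilon)\ne\emptyset$. Every efficient face is admissible. Call two index sets *adjacent* if one is obtained from the other by adding one index.

**STEP 0** Find $\gamma,u$ with $\ell_\gamma+\sum_j u_jh_j=0$, $\varepsilon_ju_j\ge1$ for all $j$, and $\sigma_i\delta_g\mu_i\ge1$ for all $i$. If there are none, STOP: $E_s=\emptyset$. Otherwise put $\lambda_i=\delta_g\mu_i$.

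**STEP 1** Find $z\in\Delta_\varepsilon$ and $u$ with $\omega_\lambda(z,\cdot)+\sum_j u_jh_j=0$ and $\varepsilon_ju_j\ge0$ for all $j$. If there are none, STOP: $E_s=\emptyset$. Otherwise mark $I(z)$.

**STEP 2** Test the sets adjacent to each newly marked set, and mark those which are admissible. Continue until no new set is marked.

**STEP 3** For each marked $I$, output the set of points $x\in R_s$ with $I(x)=I$ which satisfy Lemma 2.1, if this set is nonempty.

**Theorem 4.1** Assume (H).

i) The method generates exactly $E_s$.

ii) The number of marked sets, summed over all patterns, is at most $C\nu^{p-1}M$.

iii) For fixed $p$ and rational data, the average running time is polynomial in the length of the data. The average may be taken over all patterns, over the feasible ones, or over those with $E_s\ne\emptyset$.

**Proof.** i) If $Q_\varepsilon=\{0\}$, the method correctly stops. Otherwise let $X_I$ be the compact set of points of $\Delta_\varepsilon$ obtained by rescaling the $z$-parts of the points of $Z_I(\varepsilon)$, and let $X=\bigcup_IX_I$.

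If $z\in X_I$, then $z\in X_J$ for every $J$ with $I\subseteq J\subseteq I(z)$. Hence, if $X_I$ meets $X_{I'}$, a chain of adjacent admissible sets joins $I$ to $I'$. Since the $X_I$ are closed and finite in number, STEP 2 marks $I(z')$ for every $z'$ in the component of $X$ containing the starting point. We must show that the starting point lies in $X$, and that its component contains $E_s$.

Let $\Gamma$ be the convex set of vectors $\gamma$ which satisfy (2.3) and $\ell_\gamma<0$ on $\Delta_\varepsilon$. The forms positive on $\Delta_\varepsilon$ are the combinations of the $\varepsilon_jh_j$ with positive coefficients. So STEP 0 finds a point of $\Gamma$ whenever $\Gamma\ne\emptyset$. The set
$$\Lambda=\{(\mu_i/\rho_g)_i:\ \gamma\in\Gamma,\ \ \delta_g\rho_g>0\ \forall g\}$$
is connected. By Theorem 2.1, so is $Y=\bigcup_{\lambda\in\Lambda}S(\lambda)$, and STEP 1 finds a point of $Y$.

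For $\lambda\in\Lambda$ and $z\in S(\lambda)$ we have $\gamma(\lambda,z)\ne0$. Otherwise all the $b_g$ and $\sum_{i\in G_g}\lambda_ia_i$ would vanish at $z$, giving $\ell_\gamma(z)=0$ for the $\gamma\in\Gamma$ which defines $\lambda$. Thus $Y\subseteq X$, and also $\overline Y\subseteq X$.

Now let $z\in E_s$, with $\gamma=(\mu,\beta)$ as in Lemma 2.1. By Theorem 2.2 i) and separation, there is $\gamma'=(\mu',\beta')$ with $\ell_{\gamma'}<0$ on $\Delta_\varepsilon$. Then $\gamma+\theta\gamma'\in\Gamma$ for small $\theta>0$. In particular, the method does not stop at STEP 0. The weights
$$\lambda_i^\theta=(\mu_i+\theta\mu_i')/b_g(z)$$
belong to $\Lambda$ for small $\theta>0$, and $z\in S(\lambda^0)$. By compactness there is $z^*\in\overline Y\cap S(\lambda^0)$.

The segment $[z,z^*]$ lies in $S(\lambda^0)$. The linear map $\gamma(\lambda^0,\cdot)$ is nonzero at $z$, so it vanishes at no more than one point of the segment. As $X$ is closed, the whole segment lies in $X$. Thus $z$ is in the component of $X$ containing $Y$.

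ii) Only admissible sets are marked. Apply Lemma 3.2 i) with $Y_I=Z_I$, and use $B\le M$.

iii) STEPS 0 and 1 are linear programs. Each test in STEPS 2 and 3 concerns $O(m+r)$ polynomial conditions of degree at most two on $L_I\times W_I$, a space of dimension $r\le2p$. With a fixed number of variables, decision and quantifier elimination over the reals take polynomial time [2]. Now use ii). ∎

**Corollary 4.1** For fixed $p$ and rational data satisfying (H), there is an algorithm which returns an exact global maximizer of $\sum_i\sigma_if_i$ on $R_s$ whenever one exists. Its average running time is polynomial in the sense of Theorem 4.1.

**Proof.** A global maximizer is efficient, and every efficient face has dimension at most $2p-2$. On the part of each efficient face lying in $R_s$, we can therefore decide in polynomial time whether the maximum is attained, and compute an algebraic maximizer if it is [2]. Return the best of these points. ∎

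In the worst case, maximizing a sum of two ratios is NP-hard [15].

**Remark 4.1** If $m\ge(2k+5)n$, our upper bounds also hold for the average over the problems whose polyhedron is nonempty, compact and contained in $D_\delta$. To see this, put $A_n=\sum_{i\le n}\binom mi$, the number of nonempty polyhedra. At most $2A_{n-1}$ of them are unbounded, and at most $A_{n-1}$ meet a given hyperplane $b_g=0$. Since $A_{n-1}\le nA_n/(m-n+1)$, at least $A_n/2\ge B/2$ remain.

## 5. Exact formulas for the bicriteria problem.

Let $p=k=2$, and let $w$ be the number of walls. When $w=2$ we take $b_1=t$, so that the first criterion is linear, as in [14]. When $w=3$ both criteria are fractional.

For $|J|=n-2$, the space $V_J$ of Lemma 3.3 is a projective line. In this section we assume, in addition to (H):

**(H′)** *For each $J$ with $|J|=n-2$, no two of the forms $t$, $h_j$ $(j\notin J)$ vanish at the same point of the line $V_J$.*

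This holds for almost all data, because $V_J$ does not depend on the $h_j$ with $j\notin J$, and $t$ does not vanish identically on it. Segments are allowed to be unbounded.

**Theorem 5.1** Under (H) and (H′), each $E_s$ consists of finitely many points and open segments, with one segment in each efficient face of positive dimension. If $A$ is the number of these segments summed over all patterns, then
$$A=2(m+n-1+w)N_1+2wN_2,\qquad \sum_sK(s)=4N_0+2w(N_1+N_2).$$

**Proof.** We list the solutions of (2.1)–(2.3) according to $d=n-|I|$, where $I=I(x)$. By Lemma 2.2, $d\le2$.

a) *$d=2$.* The vector $\gamma$ is unique up to a factor, and $x$ lies on $V_I$. On this line $b_i=0$ implies $a_i=0$, and then no other form of the list outside $I$ vanishes. Together with (H′), this shows that the walls and the $h_j$, $j\notin I$, cut the line at $m-n+2+w$ distinct points. Each of the resulting $m-n+2+w$ open segments is efficient for exactly two patterns, one for each sign of $\gamma$.

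b) *$d=1$.* Write $\omega_1=\omega_{(1,0)}$ and $\omega_2=\omega_{(0,1)}$. By (H), both are nonzero on the two-dimensional space $L_I$. So the condition $\omega_\lambda|_{L_I}=0$ determines $\lambda$ up to a factor, with $\lambda_1\lambda_2\ne0$. The multipliers $u_j(\gamma(\lambda,z))$ are linear in $z$.

By Lemma 2.2, their zeros differ from one another and from those of $b_1,b_2$. A zero of $u_j$ lies on $V_{I\setminus\{j\}}$, so by (H′) neither $t$ nor any $h_i$ with $i\notin I$ vanishes there. The projective line $L_I$ is therefore cut at $(n-1)+(m-n+1)+w=m+w$ distinct points. Each of its $m+w$ open segments is efficient for exactly two patterns. Each of the $n-1$ zeros of a multiplier $u_j$ is efficient for exactly four, since $\varepsilon_j$ is free there. Call these zeros *nodes*.

c) *$d=0$.* The solutions of (2.2) form a plane. On it the $n+2$ forms $\mu_1,\mu_2,u_j$ have distinct zero lines. For two multipliers $u_j$ this follows from (H′). If $\mu_i=0$, then $\beta_i=0$, and Lemma 2.2 excludes further zeros. So each $0$-flat is efficient for exactly $2(n+2)$ patterns. Call these points nodes too.

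Distinct segments on the same line in a) or b) have distinct patterns, which proves the first assertion. Using
$$nN_0=(m-n+1)N_1,\qquad(m-n+2)N_2=(n-1)N_1,\tag{5.1}$$
we obtain the stated value of $A=2(m+w)N_1+2(m-n+2+w)N_2$.

An end of a segment of $E_s$ either lies on a wall or is a node of $E_s$, since (2.1)–(2.3) persist at an end which is not on a wall. Add a separate formal node at each end on a wall. This turns $E_s$ into a finite graph with $K(s)$ components. Over all patterns there are $4w(N_1+N_2)$ formal nodes.

This graph has no cycles. Indeed, efficient points with the same value of $f_1$ have the same value of $f_2$, so the level sets of $f_1$ on $E_s$ are convex. On each segment $f_1$ is constant or strictly monotone. Hence all but finitely many of the nonempty level sets are single points. On a cycle $f_1$ would therefore be constant. But a convex subset of a finite union of segments contains no cycle.

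The number of components is thus the number of nodes minus the number of segments:
$$\sum_sK(s)=2(n+2)N_0+4(n-1)N_1+4w(N_1+N_2)-A.$$
By (5.1), this equals $4N_0+2w(N_1+N_2)$. ∎

**Theorem 5.2** Assume (H) and (H′), and take averages over the patterns with $E_s\neq\emptyset$.

i) If the first criterion is linear, then $M=4(N_0+N_1+N_2)$, and the average number of segments is exactly
$$\frac{(m+n+1)N_1+2N_2}{2(N_0+N_1+N_2)}\ \le\ \min\{n,\ m-n+3\}.\tag{5.2}$$

ii) If both criteria are fractional, the average number of segments is less than $\min\{n,m-n+3\}+\frac12$. The average number of components is at most
$$1+\frac{N_1+N_2}{2(N_0+N_1+N_2)}\ <\ \frac32,\tag{5.3}$$
and the proportion of disconnected efficient sets is less than $2/7$.

**Proof.** i) We first show that $E_s$ is connected. This is Martein's theorem [14] when the denominator does not vanish on the polyhedron; we give a proof which covers our regions. By changing signs in the data, assume $\delta=\sigma=(1,1)$. Write $S_\theta=S((\theta,1))$. If $0<\theta<\theta'$, $z\in S_\theta$ and $z'\in S_{\theta'}$, then $\theta\omega_1+\omega_2\le0\le\theta'\omega_1+\omega_2$ at $(z,z')$. Hence
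$$\omega_1(z,z')\ge0\ge\omega_2(z,z').\tag{5.4}$$

Let $z\in S_\theta$ and $z'\in S_{\theta'}$ be efficient. If $\theta=\theta'$, or if the two points have the same criterion values, the segment joining them is efficient. Otherwise we may take $\theta<\theta'$, and both inequalities in (5.4) are strict.

Let $Y$ be the closure of $\bigcup_{\theta<\tau<\theta'}S_\tau$. It is a connected subset of $T$, and it meets $S_\theta$ and $S_{\theta'}$. For $y\in Y$ and $i=1,2$ we have the identity
$$\omega_i(z,z')\,b_i(y)=\omega_i(y,z')\,b_i(z)+\omega_i(z,y)\,b_i(z').$$
With (5.4), it gives $b_i(y)\ge0$, and equality forces $a_i(y)=0$.

Suppose that equality holds, with $y\in S_\tau$. Two entries of $\gamma((\tau,1),y)$ then vanish, and this vector is nonzero by Theorem 2.2 i). Together with $a_i(y)=b_i(y)=0$ we have four zeros, whereas Lemma 2.2 allows two. Hence $Y\subseteq E_s$. Segments in $S_\theta$ and $S_{\theta'}$ join $z$ and $z'$ to $Y$ inside $E_s$, so $E_s$ is connected.

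It follows that $M=\sum_sK(s)$, and Theorem 5.1 gives both formulas. The inequality in (5.2) follows from
$$n(N_0+N_1)=(m-n+2)(N_1+N_2)=(m+1)N_1 .$$

ii) Apply the Charnes–Cooper transformation, but omit the constraint $t\ge0$. In other words, use the affine chart $b_1=1$ and remove $t$ from the walls. This gives a family of the kind treated in i). Exactly $M^*=4(N_0+N_1+N_2)$ of its patterns, all with $\delta_1=1$, have a nonempty efficient set $E^*$, and each $E^*$ is connected.

By Theorem 2.1 ii), the parts of $E^*$ with $t>0$ and $t<0$ correspond to the original sets $E_{(\varepsilon,\delta,\sigma)}$ and $E_{(-\varepsilon,-\delta,\sigma)}$. The form $t$ vanishes at no node, and it changes sign wherever it vanishes on a segment.

Let $\kappa+1$ be the number of components of $E^*\setminus\{t=0\}$. If $\kappa=0$, exactly one of the two original sets is nonempty. If $\kappa\ge1$, both are. Thus $M=M^*+M'$, where $M'$ counts the patterns with $\kappa\ge1$. Comparing the cases $w=3$ and $w=2$ of Theorem 5.1, we get
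$$\sum\kappa=2(N_1+N_2)<M^*/2,$$
and the total number of segments increases by the same amount. Since $M\ge M^*$, the first two assertions follow.

For $\kappa\ge1$, at most $\min\{\kappa-1,2\}\le(4\kappa+2)/7$ of the two original sets are disconnected. The total number of disconnected efficient sets is therefore at most
$$\frac{4\sum\kappa+2M'}7<\frac{2(M^*+M')}7=\frac27M.\qquad∎$$

## 6. Numerical examples.

**Example 6.1** Take one linear and one fractional criterion, with $n=2$ and $m=3$. The three constraint lines and the line $b_2=0$ form 11 regions, so there are 44 feasible patterns. Here $(N_0,N_1,N_2)=(3,3,1)$. For all coefficients satisfying (H) and (H′), exactly 28 of the 44 problems have efficient points, and their efficient sets contain 40 segments in all.

**Example 6.2** For larger problems, Theorem 5.2 gives the following rounded values.

| $n$ | $m$ | average number of segments, one linear criterion (5.2) | bound on the average number of components, two ratios (5.3) |
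|---|---|---|---|
| 100 | 200 | 50.82 | 1.331 |
| 100 | 1000 | 54.41 | 1.055 |
| 1000 | 1010 | 12.92 | 1.500 |

## Appendix A (Two counting lemmas)

The first lemma is a variant of Warren's argument [18]. We use the following facts [2]: a semialgebraic set is locally connected, and its number of components is bounded in terms of the number of variables and the number and degrees of its defining polynomials.

**Lemma A.1** Let $Y=Y_I$ be as in Lemma 3.2. The total number of components of the sets $Y(\varepsilon)$ is at most $C$ times the number of sets $U$ such that $|U|\le q$ and the $\varphi_j$, $j\in U$, have a common zero on $Y$.

**Proof.** For positive numbers $\eta_j$ put $Y^\eta(\varepsilon)=Y\cap\{\varepsilon_j\varphi_j\ge-\eta_j\ \forall j\}$. Choose the $\eta_j$ so that:

a) distinct components of $Y(\varepsilon)$ lie in distinct components of $Y^\eta(\varepsilon)$;

b) if $|\varphi_j|\le\eta_j$ for all $j\in U$ at some point of $Y$, then these $\varphi_j$ have a common zero on $Y$;

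c) no point of $Y$ satisfies more than $q$ equations $|\varphi_j|=\eta_j$.

By compactness, a) and b) hold for all small $\eta_j$. Condition c) holds for almost all choices, because the image of $Y$ under any $q+1$ of the functions $|\varphi_j|$ has measure zero.

Let $Y'$ be a component of $Y^\eta(\varepsilon)$. Choose a point of $Y'$ at which $U=\{j:\varepsilon_j\varphi_j=-\eta_j\}$ is as large as possible. By b) and c), $U$ is one of the sets in the statement. Let $Y''$ be the component, through this point, of
$$Y\cap\{\varepsilon_j\varphi_j=-\eta_j\ \forall j\in U\}.$$
By maximality, all the other inequalities are strict on $Y'\cap Y''$. So this intersection is open in $Y''$, by local connectedness. It is also closed, and hence $Y''\subseteq Y'$.

For a given $U$ there are at most $C$ possible sets $Y''$, since there are $2^{|U|}$ choices of signs and the ambient dimension is $r$. By b), at most $r-2$ inequalities $|\varphi_j|\le\eta_j$ hold at any point. Hence a given $Y''$ lies in $Y^\eta(\varepsilon)$ for at most $2^{r-2}$ vectors $\varepsilon$. With a), this proves the lemma. ∎

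**Lemma A.2** Suppose that $N\ge2r$ nonzero linear forms are given on $\mathbb R^p$, $p\geq2$, and that at most $r$ of them vanish at any nonzero vector. Then they define at least $(N/2r)^{p-1}$ chambers.

**Proof.** Fewer than $p$ forms always have a common nonzero root, so at most $r$ of the given forms lie in their span. Hence there are at least $(N-r)^{p-1}$ ordered independent $(p-1)$-tuples. Each determines a line, and each line arises from at most $r^{p-1}$ tuples. We obtain at least $(N/2r)^{p-1}$ lines.

Cut by an affine hyperplane which avoids the origin and meets all these lines, and choose a generic linear function on it. Each line gives a vertex. This vertex is the unique lowest point of one of the cones formed by $p-1$ independent hyperplanes through it, and hence of the closure of some chamber inside that cone. Different vertices therefore give different chambers. ∎
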